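\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
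\newtheorem{asmp}{Assumption}

\title{Multiscale Gram-Gauss-Newton Method: The Trade-off between Batch Size and Conditioning for Smooth Overparameterized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-batch Gauss-Newton methods train wide neural networks at a rate that does not depend on the least eigenvalue $\lambda_0$ of the neural tangent kernel. The affordable version is the mini-batch Gram-Gauss-Newton (GGN) method of Cai et al., whose guarantee of $n^2/\lambda_0^2$ epochs on $n$ examples shows no acceleration. We determine how much acceleration a batch of size $b$ can give on arbitrary data in dimension $d$, for activations of finite smoothness such as ELU. For every $j\ge1$ we construct batches of size $d^{O(j)}$, independent of $n$, with which GGN converges in $d^{O(j)}\lambda_0^{-1/j}$ epochs, up to a logarithm. A lower bound for all batch schedules shows that the optimal exponent of $1/\lambda_0$ is $\Theta(\log d/\log b)$ for $d\le b\le d^{\sqrt d/6}$. The dependence on $\lambda_0$ disappears exactly when $b$ reaches the finiteness number of Whitney's extension problem, which for ELU is $3\cdot2^{d-2}$. For infinitely smooth activations, no fixed batch size lowers the exponent below $1$. As a by-product, ridge regression with a Mat\'ern kernel of smoothness $3/2,5/2,\dots$ is solved in time $n^{2+o(1)}$ for arbitrary points in dimension $n^{o(1)}$ and any inverse-polynomial ridge.
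\end{abstract}

\section{Introduction}

The speed of first-order training depends on conditioning. On a wide network, the worst-case number of epochs of stochastic gradient descent (SGD) scales as $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of the Gram matrix of the neural tangent kernel (NTK) \cite{jacot,du}. Accelerated methods reduce this to $\lambda_0^{-1/2}$ in the kernel limit \cite{leesidford}. These numbers are large when some inputs are close together, and smoother activations make them larger.

Second-order methods remove this dependence at the price of a linear system that couples all $n$ examples. The Gram-Gauss-Newton (GGN) method of Cai, Gao, Hou, Chen, Wang, He, Zhang and Wang \cite{cai} avoids the price by solving the NTK regression problem on one mini-batch at a time. They proved quadratic convergence for the full batch and observed fast training with small batches. For small batches, however, their theorem contracts the error by only $1-\Omega(\lambda_0^2/n^2)$ per epoch, whatever the batch size. This leaves the main promise of the method unproved:
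\begin{center}
\textit{How much of the second-order acceleration survives when each step sees only $b$ examples?}
\end{center}

In this paper we answer the question for arbitrary data on the unit sphere of $\R^d$. The GGN update is left unchanged, and only the choice of batches is optimized. Let $\gamma(b)$ be the best exponent in a bound of order $\lambda_0^{-\gamma}$ on the number of epochs, valid for all data sets of all sizes. Suppose that the activation has a Lipschitz derivative, as in \cite{cai}, and that some higher derivative jumps at zero, as for ELU and softsign. We prove the following.
\begin{itemize}
\item Batches of size polynomial in $d$ beat any fixed power of $1/\lambda_0$. The prefactor is also polynomial in $d$, and the batches are explicit (Theorem~\ref{thm:upper}).
\item This trade-off is optimal, even against adaptive schedules: $\gamma(b)=\Theta(\log d/\log b)$ for $d\le b\le d^{\sqrt d/6}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exponent}).
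\item There is an exact critical batch size from which a constant rate per epoch is attainable on every data set. For ELU and softsign it is $3\cdot2^{d-2}$ (Theorem~\ref{thm:critical}).
\end{itemize}
Finite smoothness is necessary. For tanh, softplus and GELU we show that $\gamma(b)=1$ for every $b$ (Theorem~\ref{thm:smooth}).

The starting point is that GGN is fast precisely when every residual that is expensive to interpolate is already expensive on some small batch. The same local-to-global question for smooth functions is Whitney's extension problem. Its classical solution needs subsets of size exponential in $d$. We prove a quantitative version with subsets of polynomial size, and we transfer it to the NTK with constants polynomial in $d$.

\subsection{Related Works}

Zhang, Martens and Grosse \cite{zhang} analyzed full-batch natural gradient descent on wide networks, and Riedl, Spiliopoulos and Sirignano \cite{riedl} analyzed Newton's method. Van den Brand, Peng, Song and Weinstein \cite{brand} implemented a full-batch GGN step for ReLU networks of width $M$ in time $\tilde O(Mnd+n^\omega)$, where $\omega$ is the matrix multiplication exponent. All these steps couple the whole data set.

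In the kernel limit, mini-batch GGN is the block Gauss-Seidel method, as noted in \cite{cai}. Its randomized and greedy variants are well studied \cite{strohmer,needell,griebel}. For general matrices their rates depend polynomially on a condition number. Derezi\'nski, Musco and Yang \cite{dmy} solve ridge regression in time $\tilde O(n^2+d_{\rm eff}^\omega)$, but the effective dimension $d_{\rm eff}$ can be of order $n$ here. Local iterations have long been used for radial basis interpolation \cite{faul,beatson}. Sparse Cholesky factorization \cite{schafer} has strong guarantees for evenly spread points, at a cost exponential in $d$. Samplets \cite{harbrecht} annihilate polynomials scale by scale, as our construction does, but their supports grow to the whole data set. Our supports are bounded independently of $n$, for arbitrary points.

The finiteness principle for Whitney's problem is due to Brudnyi and Shvartsman \cite{bs} for one derivative and to Fefferman \cite{feff05,feff09} in general. We use these theorems only in Theorem~\ref{thm:critical}. The growth of our batches from one scale to the next parallels the Helly-type arguments of \cite{feff05,fk}, and our lower bound is in the spirit of the extremal sets of \cite{bs}. Lemma~\ref{lem:smoothfit} develops the idea behind Vyb\'iral's variant of the Schur product theorem \cite{vybiral}. We also use shifted grids \cite{chan} and barycentric spanners \cite{ak}. Comparisons of NTKs with Laplace and Sobolev kernels appear in \cite{geifman,chenxu,bietti,holz}; Lemma~\ref{lem:ntk} proves the dimension-free form that we need.

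\section{Neural Tangent Kernel and the Mini-batch Gram-Gauss-Newton Method}
\label{sec:background}

Let $(x_i,y_i)$, $i\in S=\{1,\dots,n\}$, be the training data. Write $\bff_t\in\R^n$ for the network outputs at step $t$, $\br_t=\bff_t-\by$ for the residual, $\bJ_t$ for the Jacobian and $\bG_t=\bJ_t\bJ_t^\top$. For $B\subset S$, the subscript $B$ selects the rows in $B$, or the principal submatrix in the case of a Gram matrix. Mini-batch GGN performs the update
\begin{equation}\label{eq:ggn}
\bW_{t+1}=\bW_t-\bJ_{t,B_t}^\top\bG_{t,B_t}^{-1}\br_{t,B_t}.
\end{equation}
Batches may overlap, and an \emph{epoch} means $n$ processed examples. At infinite width $\bG_t$ is the constant NTK matrix $\bK$, and
\begin{equation}\label{eq:kernel}
\br_{t+1}=\br_t-\bK_{:,B_t}\bK_{B_t}^{-1}\br_{t,B_t}.
\end{equation}

We also apply \eqref{eq:kernel} to matrices $\bF\in\R^{n\times N}$, which represent $N$ residuals at once. Define
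\[
\norm{\bF}_B^2=\tr\big(\bF_B^\top\bK_B^{-1}\bF_B\big).
\]
Thus $\norm{\bF}_B$ is the least norm, in the reproducing kernel Hilbert space (RKHS), of a function that interpolates $\bF$ on $B$. We call a family $\cB$ of batches \emph{$\Gamma$-complete} if
\begin{equation}\label{eq:complete}
\norm{\bF}_S^2\le\Gamma\max_{B\in\cB}\norm{\bF}_B^2\qquad\text{for all $N$ and all }\bF\in\R^{n\times N}.
\end{equation}
These definitions apply to any positive definite matrix in place of $\bK$. The next lemma shows that \eqref{eq:complete} governs the number of steps. Its first part is the usual analysis of greedy subspace correction \cite{griebel}.

\begin{lem}\label{lem:steps}
(a) If $\cB$ is $\Gamma$-complete, then the greedy step, which uses a batch $B\in\cB$ maximizing $\norm{\bF}_B$, multiplies $\norm{\bF}_S^2$ by at most $1-1/\Gamma$.

(b) Suppose $\br_0\ne0$ and $\norm{\br_0}_S^2\ge\Gamma\max_{|B|\le b}\norm{\br_0}_B^2$. Then every sequence of batches of size at most $b$ needs at least $\Gamma/4$ steps of \eqref{eq:kernel} to halve $\norm{\br_t}_S$.
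\end{lem}
\begin{proof}
Put $\bz=\bK^{-1/2}\br$, and let $\bPi_B$ be the orthogonal projection onto the span of the columns of $\bK^{1/2}$ indexed by $B$. Then $\norm{\br}_B=|\bPi_B\bz|$, and \eqref{eq:kernel} reads $\bz_{t+1}=(\bI-\bPi_{B_t})\bz_t$. Pythagoras' theorem, applied to each column, gives (a).

For (b), let $|\bz_0|=1$. The increment $\bz_s-\bz_{s+1}$ lies in the range of $\bPi_{B_s}$, and the squared lengths of the increments sum to at most $1$. If $|\bz_t|\le1/2$, then
\[
\tfrac12\le\langle\bz_0,\bz_0-\bz_t\rangle\le\Gamma^{-1/2}\sum_{s<t}|\bz_s-\bz_{s+1}|\le\sqrt{t/\Gamma}.\qedhere
\]
\end{proof}

Until $\norm{\br_t}_S$ is halved, the loss stays above $\lambda_{\min}(\bK)/(4\norm{\bK}_2)$ times its initial value. So (b) is also a lower bound for training to high accuracy.

\section{The Multiscale Gram-Gauss-Newton Method}

Section~\ref{sec:alg} constructs the batches. Section~\ref{sec:conv} states the rates and shows that they are optimal. Section~\ref{sec:cost} counts the arithmetic.

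\subsection{Multiscale Batches for Overparameterized Neural Networks}
\label{sec:alg}

\paragraph{Neural network structure.} Let $n,d\ge2$, let $x_1,\dots,x_n\in\R^d$ be distinct unit vectors, and let $|y_i|\le1$. We take the two-layer network of \cite{cai} with a bias coordinate:
\[
f(\bW,x)=\frac1{\sqrt M}\sum_{r=1}^Ma_r\,\sigma(w_r^\top\tilde x),\qquad\tilde x=(x,1)/\sqrt2.
\]
The $a_r$ are fixed independent uniform signs. The trained weights $w_r$ start as independent standard Gaussian vectors. The NTK matrix is
\[
\bK_{ii'}=\tilde x_i^\top\tilde x_{i'}\;\E_w\big[\sigma'(w^\top\tilde x_i)\,\sigma'(w^\top\tilde x_{i'})\big],\qquad\text{and}\qquad\lambda_0:=\min\{1,\lambda_{\min}(\bK)\}.
\]

\begin{asmp}[Finite Smoothness]\label{asmp}
For some integer $m\ge1$, the activation $\sigma$ is $C^m$ on $\R$. On each of $(-\infty,0]$ and $[0,\infty)$ it is $C^{m+3}$ with bounded derivatives of orders $1,\dots,m+3$. Moreover, $\sigma^{(m+1)}(0-)\ne\sigma^{(m+1)}(0+)$.
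\end{asmp}

ELU and softsign satisfy this with $m=1$. We put $\nu=m+\frac12$ and $D=\binom{d+m}{m}$, the dimension of the space of polynomials of degree at most $m$. Lemma~\ref{lem:ntk} shows that $\lambda_0>0$ and that $\bK$ is comparable to the matrix $\bPhi=(\Phi(x_i,x_{i'}))$ of the Mat\'ern kernel of smoothness $\nu$,
\begin{equation}\label{eq:matern}
\Phi(x,x')=\int_0^\infty e^{-|x-x'|^2/(8t)}\,e^{-t}\,t^{\nu}\,\frac{dt}t.
\end{equation}

\paragraph{Tests.} A \emph{test} is a vector $\xi\in\R^n$. It acts on a matrix $\bF$ with rows $\bF_i$ by $\xi(\bF)=\sum_i\xi_i\bF_i$, and on a function by $\xi(g)=\sum_i\xi_ig(x_i)$. For a function $\theta$, we write $\theta\xi$ for the test with entries $\theta(x_i)\xi_i$. Our batches will be the supports of tests.

For $h>0$, let $\mathcal Q_h$ consist of the open cubes of side $h$ of the $d+1$ grids $h\mathbb Z^d+\frac{ah}{d+1}(1,\dots,1)$, $a=0,\dots,d$. Lemma~\ref{lem:partition} gives an explicit partition of unity $\{\theta_Q\}_{Q\in\mathcal Q_h}$. Given an integer $j\ge0$ and $\lambda\in(0,1]$, we use the scales
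\begin{equation}\label{eq:scales}
h_k=L^{-k}\quad(0\le k\le j),\qquad L=4d\,\lambda^{-1/(2\nu(j+1))}.
\end{equation}

We build lists of tests $\Xi_j,\dots,\Xi_0$ from fine to coarse. The list $\Xi_j$ consists of the $n$ coordinate vectors multiplied by $h_j^{-\nu}$. Given $\Xi_k$, call a cube $Q\in\mathcal Q_{h_k}$ \emph{active} if $\theta_Q\xi\ne0$ for some $\xi\in\Xi_k$. On an active cube with center $x_Q$, we try to fit $\bF$ by a small polynomial $P=\sum_{|\beta|\le m}p_\beta(x-x_Q)^\beta$. This is the overdetermined system
\begin{equation}\label{eq:system}
(\theta_Q\xi)(P)=(\theta_Q\xi)(\bF)\quad(\xi\in\Xi_k,\ \theta_Q\xi\ne0),\qquad\quad h_{k-1}^{|\beta|-\nu}p_\beta=0\quad(|\beta|\le m).
\end{equation}
Write equation number $e$ as $A_e(P)=\zeta_e(\bF)$, where $\zeta_e$ is a test, possibly zero. The forms $A_e$ span a space of dimension $D$. Choose $D$ pivot equations $e_1,\dots,e_D$ such that
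\[
A_e=\sum_{a=1}^Dc_{ea}A_{e_a}\quad\text{with }|c_{ea}|\le2,\quad\text{for all }e.
\]
By Cramer's rule, a choice with maximal absolute determinant works. Let $P_Q\bF$ solve the pivot equations. The error in equation $e$ is then itself a test:
\begin{equation}\label{eq:eta}
\zeta_e(\bF)-A_e(P_Q\bF)=\eta_e(\bF),\qquad\eta_e=\zeta_e-\sum_{a=1}^Dc_{ea}\zeta_{e_a}.
\end{equation}
The list $\Xi_{k-1}$ consists of the nonzero $\eta_e$ from all active cubes. These tests depend only on the inputs.

\begin{algorithm}[h]
\caption{Multiscale Gram-Gauss-Newton Method}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} training data, number of scales $j$, cycle length $T$.
\State With $\lambda=\lambda_0$, build $\Xi_j,\dots,\Xi_0$ by \eqref{eq:scales}--\eqref{eq:eta}.
\State Let $\cB$ be the family of supports of the tests in $\Xi_0$.
\State Run $T$ greedy steps of \eqref{eq:kernel} over $\cB$, starting from $\bF=\bK^{1/2}$, and record the batches.
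\State Train the network by \eqref{eq:ggn}, cycling through the recorded batches.
\end{algorithmic}
\end{algorithm}

As in \cite{cai}, the schedule is a fixed cycle and there is no learning rate. The cycle does not depend on the labels or on the initialization.

\subsection{Convergence Analysis for Overparameterized Neural Networks}
\label{sec:conv}

\begin{thm}[Acceleration beyond Every Power]\label{thm:upper}
Under Assumption~\ref{asmp} there is a constant $C$, depending only on $\sigma$, such that the following holds for every data set and every integer $j\ge0$. The family $\cB$ in Algorithm~\ref{alg} has at most $d^{Cj}n$ batches, each of size at most $(D+1)^j$, and it is $\Gamma$-complete with
\[
\Gamma=d^{C(j+1)}\,n\,\lambda_0^{-1/(j+1)}.
\]
Let $T=\lceil\Gamma\log(4n^3)\rceil$ and $M\ge Cn^4T^4/(\lambda_0^2\delta)$. Then, with probability at least $1-\delta$:

1) Every Gram matrix $\bG_{t,B_t}$ is invertible.

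2) For all $t$,
\begin{equation}\label{eq:rate}
|\bff_t-\by|\le Cn^{3/2}\lambda_0^{-1/2}\,e^{-t/(7\Gamma)}\,|\bff_0-\by|.
\end{equation}
In particular, the loss falls by a factor $\varepsilon$ within $d^{O(j+1)}\lambda_0^{-1/(j+1)}\log\frac{n}{\lambda_0\varepsilon}$ epochs.
\end{thm}

The case $j=0$ has the exponent of SGD, and $j=1$ has that of accelerated methods. Every $j\ge2$ has a smaller exponent than both. The geometric growth of the batch size in $j$ cannot be avoided.

\begin{thm}[Lower Bound for All Batch Schedules]\label{thm:lower}
Let Assumption~\ref{asmp} hold, and let $q\ge2$ and $j\ge1$ be integers with $(q-1)j\le d-3$. There are data sets of size $n=2mq^j$ with $\lambda_0\to0$, each with a residual $\br_0\ne0$, such that
\[
\norm{\br_0}_S^2\ge c\,\lambda_0^{-1/((2m+1)j)}\max_{|B|<q^j}\norm{\br_0}_B^2,\qquad c=c(\sigma,d,q,j)>0.
\]
Hence every sequence of batches of size less than $q^j$, however it is chosen, needs at least $\frac c4\lambda_0^{-1/((2m+1)j)}$ steps of \eqref{eq:kernel} to halve $\norm{\br_t}_S$.
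\end{thm}

Formally, let $\gamma(b)$ be the infimum of the $\gamma\ge0$ such that every data set has a $Cn\lambda_0^{-\gamma}$-complete family of batches of size at most $b$. Here $C$ may depend on $\sigma,d,b,\gamma$, but not on $n$ or on the data.

\begin{cor}[The Optimal Exponent]\label{cor:exponent}
Under Assumption~\ref{asmp}, for $d\le b\le d^{\sqrt d/6}$,
\[
\frac1{6m+3}\cdot\frac{\log d}{\log b}\ \le\ \gamma(b)\ \le\ 2m\cdot\frac{\log d}{\log b}.
\]
\end{cor}
\begin{proof}
For the upper bound, take $j=\lfloor\log_{D+1}b\rfloor$ in Theorem~\ref{thm:upper} and use $D+1\le d^{2m}$. For the lower bound, take $q=\lceil\sqrt d\,\rceil$ and $j=\lfloor\log_qb\rfloor+1$ in Theorem~\ref{thm:lower}. Then $b<q^j$ and $j\le3\log b/\log d\le\sqrt d/2$. The range of $b$ forces $d\ge36$, so $(q-1)j\le d/2\le d-3$.
\end{proof}

We can also locate the end of the trade-off exactly. Let $C^\nu=C^{m,1/2}$ be the space of functions with bounded derivatives up to order $m$ and $\frac12$-H\"older derivatives of order $m$. For a function $g$ on a finite set $E\subset\R^p$, let $\norm{g}_{C^\nu(E)}$ be the infimum of the $C^\nu$ norms of its extensions to $\R^p$. We use three known results, in which $C$ depends only on $m$ and $p$.
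\begin{itemize}
\item[(W1)] There is $k=k(m,p)$ such that $\norm{g}_{C^\nu(E)}\le C\max_{B\subset E,\,|B|\le k}\norm{g}_{C^\nu(B)}$ for all $E$ and $g$ \cite{feff05}. The least such $k$ is the \emph{finiteness number} $k^\#(m,p)$.
\item[(W2)] For every $E$ there is a linear extension operator from $C^\nu(E)$ to $C^\nu(\R^p)$ of norm at most $C$ \cite{feff09}.
\item[(W3)] $k^\#(1,p)=3\cdot2^{p-1}$ \cite{bs}.
\end{itemize}

\begin{thm}[The Critical Batch Size]\label{thm:critical}
Let Assumption~\ref{asmp} hold and put $b^*=k^\#(m,d-1)$, so that $b^*=3\cdot2^{d-2}$ when $m=1$.

1) On every data set, the batches of size at most $b^*$ form a $\Gamma$-complete family with $\Gamma=C(\sigma,d)\,n$. Use this family in lines 4--5 of Algorithm~\ref{alg}, with $T$ and $M$ as in Theorem~\ref{thm:upper}. Then \eqref{eq:rate} holds with probability at least $1-\delta$, so the rate per epoch depends on neither $n$ nor $\lambda_0$.

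2) For every $t$ there are a data set of at most $b^*$ points and a residual $\br_0$ such that no $t$ steps of \eqref{eq:kernel} with batches smaller than $b^*$ halve $\norm{\br_0}_S$.
\end{thm}

\begin{thm}[No Acceleration for Infinitely Smooth Activations]\label{thm:smooth}
Suppose instead that $\sigma$ is $C^\infty$ and not affine, and that each of its derivatives of order at least one is bounded. Then $\gamma(b)=1$ for all $b\ge1$ and $d\ge2$.
\end{thm}

\paragraph{Proof sketch for Theorems~\ref{thm:upper} and~\ref{thm:lower}.}
Suppose that $\bF$ is cheap to interpolate on each batch. Then all tests in $\Xi_0$ are small on $\bF$, so the systems \eqref{eq:system} at scale $h_1$ are nearly solvable. We glue their solutions and subtract the result. This leaves a residual on which the tests in $\Xi_1$ are small, and we repeat. Each subtracted function has size about $h_{k-1}^\nu$ and varies on the scale $h_k$, so it costs about $\sqrt nL^\nu$. These costs add over the scales and do not multiply. The last residual is small at every point and costs about $\sqrt{n/\lambda_0}\,L^{-j\nu}$. Balancing the two gives $L^{2\nu}\approx\lambda_0^{-1/(j+1)}$.

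For the lower bound, we place small clusters at the leaves of a $q$-ary tree of depth $j$. Each cluster measures one directional derivative. The directions are chosen so that every assignment of values with sum zero is cheap, while the constant assignment is expensive. A batch that misses one leaf cannot tell them apart. Complete proofs are in the appendix.

\subsection{Analysis of the Computational Complexity}
\label{sec:cost}

We count exact arithmetic operations, including rounding and kernel evaluations. The pivots in \eqref{eq:system} form a $2$-approximate barycentric spanner. Such a spanner of $N$ vectors in $\R^D$ can be found in $N\cdot\mathrm{poly}(D)$ operations \cite{ak}. After sorting the tests into cubes, the whole family $\cB$ therefore costs $d^{O(j+1)}n\log n$ operations.

A GGN step costs $O(b^2Md+b^3)=d^{O(j+1)}M$. A greedy step of \eqref{eq:kernel} costs $d^{O(j+1)}n$ per column of $\bF$, regardless of the width. Line 4 of Algorithm~\ref{alg} uses $n$ columns in order to serve all labels at once, which makes it cubic in $n$. One can instead plan each round of $T$ batches from the current residual alone, at the price of one forward pass per round. This uses a single column, and Lemma~\ref{lem:network} gives the same guarantee. Applied to a kernel system, the single-column iteration is a fast solver.

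\begin{cor}[Mat\'ern Regression]\label{cor:solver}
Fix $m\ge1$. Let $x_1,\dots,x_n\in\R^d$ be arbitrary, and let $\bA=\bPhi+\alpha\bI$ with $0\le\alpha\le1$. Let $\lambda\in(0,1]$ be a known lower bound on $\lambda_{\min}(\bA)$. For $\by\in\R^n$ and $\varepsilon\le\frac12$, a deterministic algorithm finds $\mathbf c$ with $\norm{\mathbf c-\bA^{-1}\by}_{\bA}\le\varepsilon\norm{\bA^{-1}\by}_{\bA}$ in
\[
n^2\,d^{C}\exp\Big(C\sqrt{\log d\,\log(1/\lambda)}\Big)\log(1/\varepsilon)
\]
operations, where $C=C(m)$. This is $n^{2+o(1)}\log(1/\varepsilon)$ whenever $d=n^{o(1)}$ and $\lambda\ge n^{-O(1)}$.
\end{cor}

Here $\norm{\mathbf c}_{\bA}^2=\mathbf c^\top\bA\mathbf c$. Every bandwidth is covered, because the points can be rescaled.

\section{Conclusion and Discussions}

Mini-batch GGN provably accelerates the training of wide networks on every data set, with a batch size that does not grow with the data, provided that the activation has finite smoothness. Each further root of the condition number costs a factor $d^{\Theta(1)}$ in the batch size. The process ends at a finiteness number of Whitney's problem.

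The results have limits. They concern the NTK regime, and the lower bounds are worst-case statements about the kernel recursion \eqref{eq:kernel}. The two sides of Corollary~\ref{cor:exponent} differ by a factor depending on $m$. The powers of $d$ and the width are not optimized, and we have not tested the method numerically. It would be interesting to find the exact constant in the exponent, and to identify data distributions on which much smaller batches suffice.

\appendix

\section{Some Preparations for the Proof of Theorems}
\label{app:prep}

\paragraph{Notations.}
\begin{itemize}
\item In Appendices~\ref{app:prep} and~\ref{app:upper}, the constants $c,C>0$ depend only on $\sigma$ (only on $m$ in statements about $\Phi$) and may change from line to line. Since $d\ge2$, a factor $d^C$ absorbs constants and fixed powers of $D$.
\item $|\cdot|$ is the Euclidean norm of a vector, or the operator norm of a multilinear map such as $\nabla^lg(x)$. We write $\norm{\bU}_{\bA}^2=\tr(\bU^\top\bA\bU)$. By duality, $\norm{\bF}_S=\sup_{\bU\ne0}\tr(\bU^\top\bF)/\norm{\bU}_{\bK}$.
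\item $\mathbf E_t$ is the matrix with entries $e^{-|x_i-x_{i'}|^2/(8t)}$, so that $\norm{\bU}_{\bPhi}^2=\int_0^\infty\norm{\bU}_{\mathbf E_t}^2e^{-t}t^{\nu}\,dt/t$.
\item $\cT_xg$ is the Taylor polynomial of $g$ of degree $m$ at $x$. We put
\[
[g]=\sup_{x\ne x'}\frac{|\nabla^mg(x)-\nabla^mg(x')|}{|x-x'|^{1/2}},\qquad\norm{g}_{(h)}=\max\Big\{[g],\ \max_{l\le m}h^{l-\nu}\sup_x|\nabla^lg(x)|\Big\}.
\]
The $C^\nu$ norm is $\norm{g}_{(1)}$.
\end{itemize}

\begin{lem}[Comparison with the Mat\'ern Kernel]\label{lem:ntk}
Under Assumption~\ref{asmp}, $c\,\bPhi\preceq\bK\preceq C\,\bPhi$. Moreover, $\bK\succ0$.
\end{lem}
\begin{proof}
On the sphere both kernels are power series in $s=x^\top x'$, and each $s^k$ is a positive semidefinite kernel. It suffices to show that both coefficient sequences are of exact order $(k+1)^{-\nu-1}$. Definiteness then follows because polynomials interpolate at distinct points.

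For $\Phi$, substitute $\tau=1/(4t)$ in \eqref{eq:matern}. The $k$-th coefficient is
\[
\frac{4^{-\nu}}{k!}\int_0^\infty e^{-\tau}e^{-1/(4\tau)}\tau^{k-\nu-1}\,d\tau.
\]
It is positive and finite, and it is asymptotic to $4^{-\nu}k^{-\nu-1}$.

Let $\mu_l(g)$ be the normalized Hermite coefficients of $g$. For Lipschitz $g$ we have $\mu_l(g)=\mu_{l-1}(g')/\sqrt l$. The step function $H=\mathbf 1_{(0,\infty)}$ has $\mu_{2i+1}(H)^2=\binom{2i}i4^{-i}/(2\pi(2i+1))$ and $\mu_{2i+2}(H)=0$. By assumption, $\sigma^{(m+1)}=aH+g$ with $a\ne0$, where $g$ is Lipschitz and $g'$ is a multiple of $H$ plus a Lipschitz function. Hence $\mu_l(g)=O(1/l)$, whereas $|\mu_l(H)|$ has order $l^{-3/4}$ for odd $l$. Integrating $m$ times gives $\mu_l(\sigma')^2\le C(l+1)^{-\nu-1}$ for all $l$, with a matching lower bound for all large $l$ of one parity.

The NTK equals $\sum_{l\ge1}\mu_{l-1}(\sigma')^2\big(\frac{1+s}2\big)^l$. With $\mu_{-1}=0$, its $k$-th coefficient is
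\begin{equation}\label{eq:coef}
2\,\E\,\mu_{Z-1}(\sigma')^2,\qquad\text{where }\Pr(Z=l)=\tbinom lk2^{-l-1}\text{ for }l\ge k.
\end{equation}
This is positive for every $k$, and $Z\ge k$ gives the upper bound. We have $\E Z=2k+1$ and $|\E(-1)^Z|=3^{-k-1}$. So each parity has probability at least $\frac13$, while $\Pr(Z>12(k+1))\le\frac16$. This gives the lower bound for large $k$.
\end{proof}

The next two lemmas compare the RKHS norm with smoothness, in both directions. They hold for arbitrary points of $\R^d$, with constants independent of $d$.

\begin{lem}[RKHS Functions Are Smooth]\label{lem:embed}
If $g=\sum_i\xi_i\Phi(\cdot,x_i)$, then $\norm{g}_{(1)}\le C\norm{\xi}_{\bPhi}$.
\end{lem}
\begin{proof}
Let $g_t(x)=\sum_i\xi_ie^{-|x-x_i|^2/(8t)}$. For $\omega\sim\mathcal N(0,\bI/(4t))$ and $\hat\xi(\omega)=\sum_i\xi_ie^{-\mathrm i\omega^\top x_i}$, we have $g_t(x)=\E[e^{\mathrm i\omega^\top x}\hat\xi(\omega)]$ and $\E|\hat\xi(\omega)|^2=\norm{\xi}_{\mathbf E_t}^2$. Differentiating along unit vectors and applying Cauchy--Schwarz gives $|\nabla^lg_t|\le Ct^{-l/2}\norm{\xi}_{\mathbf E_t}$ for $l\le m+1$.

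Now integrate against $e^{-t}t^\nu dt/t$ and apply Cauchy--Schwarz again. For $l\le m$ and $\rho=|x-x'|$,
\begin{align*}
|\nabla^lg(x)|^2&\le C\norm{\xi}_{\bPhi}^2\int_0^\infty t^{\nu-l}e^{-t}\frac{dt}t,\\
|\nabla^mg(x)-\nabla^mg(x')|^2&\le C\norm{\xi}_{\bPhi}^2\int_0^\infty t^{1/2}\min\Big(1,\frac{\rho^2}t\Big)\frac{dt}t.
\end{align*}
The first integral is finite and the second equals $4\rho$.
\end{proof}

\begin{lem}[Smooth Functions Are Cheap on $n$ Points]\label{lem:smoothfit}
Let $0<h\le1$. Let $g:\R^d\to\R^N$ be compactly supported and $C^{2m+2}$, with $|\Delta^lg|\le h^{-2l}$ for $0\le l\le m+1$. Then for all $\bU\in\R^{n\times N}$,
\[
\Big|\sum_i\langle\bU_i,g(x_i)\rangle\Big|\le C\sqrt n\,h^{-\nu}\norm{\bU}_{\bPhi}.
\]
\end{lem}
\begin{proof}
We first show that for every bounded $\phi:\R^d\to\R^N$,
\begin{equation}\label{eq:schur}
\Big|\sum_i\langle\bU_i,(e^{t\Delta}\phi)(x_i)\rangle\Big|\le\sqrt n\,\sup|\phi|\;\norm{\bU}_{\mathbf E_t}.
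\end{equation}
Let $\psi_i(z)=(4\pi t)^{-d/4}e^{-|z-x_i|^2/(8t)}$ be the square root of the heat kernel. Then $(e^{t\Delta}\phi)(x_i)=\int\phi\,\psi_i^2$ and $\langle\psi_i,\psi_{i'}\rangle^2=(\mathbf E_t)_{ii'}$. On $L^2(\R^d)$, let $R_a=\sum_i\bU_{ia}\,\psi_i\otimes\psi_i$, and let $\Pi$ be the orthogonal projection onto the span of the $\psi_i$. View the coordinate $\phi_a$ as a multiplication operator. The sum in \eqref{eq:schur} equals $\sum_a\tr(\phi_a\Pi R_a)$. In Hilbert--Schmidt norm,
\[
\sum_a\norm{R_a}_{\rm HS}^2=\norm{\bU}_{\mathbf E_t}^2,\qquad\sum_a\norm{\phi_a\Pi}_{\rm HS}^2\le\operatorname{rank}(\Pi)\sup|\phi|^2\le n\sup|\phi|^2.
\]
So \eqref{eq:schur} follows from Cauchy--Schwarz.

Taylor's formula for the heat semigroup gives, for every $\tau>0$,
\[
g=e^{\tau\Delta}\sum_{l=0}^m\frac{(-\tau\Delta)^lg}{l!}+\int_0^\tau e^{t\Delta}\,\frac{(-t\Delta)^{m+1}g}{m!}\,\frac{dt}t.
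\]
Apply \eqref{eq:schur} to both terms and average over $\tau\in[h^2/2,h^2]$. This yields
\[
\Big|\sum_i\langle\bU_i,g(x_i)\rangle\Big|\le C\sqrt n\int_0^{h^2}\Big(\frac t{h^2}\Big)^{m+1}\norm{\bU}_{\mathbf E_t}\frac{dt}t\le C\sqrt n\,\norm{\bU}_{\bPhi}\bigg(\int_0^{h^2}\Big(\frac t{h^2}\Big)^{2m+2}t^{-\nu}\frac{dt}t\bigg)^{1/2}.
\]
The last factor is a constant times $h^{-\nu}$.
\end{proof}

\begin{lem}[A Partition of Unity with Small Overlap]\label{lem:partition}
For $h>0$ there are $C^{2m+2}$ functions $\theta_Q:\R^d\to[0,1]$, $Q\in\mathcal Q_h$, which sum to one and satisfy the following.

(a) $\theta_Q$ is supported in $Q$, and $|\nabla^l\theta_Q|\le d^Ch^{-l}$ for $l\le2m+2$.

(b) A cube of side at most $h/(4d)$ meets the supports of at most $d+1$ of the $\theta_Q$.

(c) $\norm{\theta_Q\cdot(g-\cT_{x_Q}g)}_{(h)}\le d^C[g]$ for all $g\in C^\nu$.
\end{lem}
\begin{proof}
Let $\kappa=h/(2d+2)$. Each coordinate of a point $x$ is at distance less than $\kappa$ from the walls of at most one of the $d+1$ grids. So in some grid, $x$ is at distance at least $\kappa$ from all walls.

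Let $\chi_Q$ be a product of $d$ piecewise polynomial $C^{2m+2}$ cutoffs. We take it equal to $1$ at the points of $Q$ at distance at least $\kappa$ from $\partial Q$, and supported on those at distance at least $\kappa/2$. Its partial derivatives of order $l$ are at most $(Cd/h)^l$. Let $\chi_a$ be the sum of the $\chi_Q$ over grid $a$. For $Q$ in grid $a$, set
\[
\theta_Q=\chi_Q\prod_{a'<a}(1-\chi_{a'}).
\]
Then $\sum_Q\theta_Q=1-\prod_a(1-\chi_a)=1$, and the Leibniz rule gives (a). Two supports in the same grid are at $\ell_\infty$ distance at least $\kappa>h/(4d)$, which gives (b).

For (c), let $R=g-\cT_{x_Q}g$. Then $[R]=[g]$, and $|\nabla^lR|\le C(\sqrt d\,h)^{\nu-l}[g]$ on $Q$ for $l\le m$. By (a), $|\nabla^l(\theta_QR)|\le d^Ch^{\nu-l}[g]$. In the Leibniz expansion of $\nabla^m(\theta_QR)$, the term $\theta_Q\nabla^mR$ has $\frac12$-H\"older constant at most $d^C[g]$ on $Q$. The other terms have Lipschitz constant at most $d^Ch^{-1/2}[g]$ on $Q$, whose diameter is $\sqrt d\,h$. Since $\theta_QR$ vanishes near $\partial Q$ and outside $Q$, the H\"older bound holds on all of $\R^d$.
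\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:solver}}
\label{app:upper}

\paragraph{Proof idea.} We prove completeness for any matrix comparable to $\bPhi$ up to a small ridge. We then show that a wide network follows the kernel recursion.

\begin{prop}\label{prop:main}
Let $x_1,\dots,x_n\in\R^d$, $\lambda\in(0,1]$ and $j\ge0$. Suppose that $\bA\succeq\lambda\bI$ and $c\,\bPhi\preceq\bA\preceq C(\bPhi+\lambda\bI)$. Then $\Xi_0$ has at most $d^{Cj}n$ tests, each with at most $(D+1)^j$ nonzero entries. Their supports form a $d^{C(j+1)}n\lambda^{-1/(j+1)}$-complete family for $\bA$.
\end{prop}
\begin{proof}
In this proof, $\norm{\cdot}_B$ and $\norm{\cdot}_S$ refer to $\bA$.

\emph{Step 1: counting.} A test in $\Xi_j$ has one nonzero entry. For $k<j$, a test in $\Xi_k$ is supported in a cube of side $h_{k+1}\le h_k/(4d)$. By Lemma~\ref{lem:partition}(b),
\begin{equation}\label{eq:overlap}
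\text{each $\xi\in\Xi_k$ has $\theta_Q\xi\ne0$ for at most $d+1$ cubes $Q\in\mathcal Q_{h_k}$.}
\end{equation}
Each active cube contributes $D$ further equations, so $|\Xi_{k-1}|\le(d+1)(D+1)|\Xi_k|$. By \eqref{eq:eta}, each level multiplies the largest support size by at most $D+1$ and the largest $\ell_1$ norm by at most $2D+1$. This proves the counting claims. It also gives $\norm{\xi}_1\le(2D+1)^jL^{j\nu}$ for $\xi\in\Xi_0$.

\emph{Step 2: the tests are bounded on smooth functions.} Let $\Lambda_k$ be the least number $\Lambda\ge1$ such that $|\xi(g)|\le\Lambda\norm{g}_{(h_k)}$ for all $\xi\in\Xi_k$ and $g\in C^\nu$. Then $\Lambda_j=1$.

Take $\eta_e\in\Xi_{k-1}$, coming from a cube $Q$, and let $P=\cT_{x_Q}g$. Since $A_e=\sum_ac_{ea}A_{e_a}$,
\[
\eta_e(g)=\big(\zeta_e(g)-A_e(P)\big)-\sum_{a=1}^Dc_{ea}\big(\zeta_{e_a}(g)-A_{e_a}(P)\big).
\]
For an equation of the first kind in \eqref{eq:system}, the bracket is $\xi(\theta_Q\cdot(g-P))$. By Lemma~\ref{lem:partition}(c), its absolute value is at most $d^C\Lambda_k[g]$. For an equation of the second kind, the bracket is $-h_{k-1}^{|\beta|-\nu}\partial^\beta g(x_Q)/\beta!$, whose absolute value is at most $\norm{g}_{(h_{k-1})}$. Hence $\Lambda_{k-1}\le d^C\Lambda_k$, and $\Lambda_0\le d^{Cj}$.

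Now let $\xi\in\Xi_0$ and $g=\sum_i\xi_i\Phi(\cdot,x_i)$. Lemma~\ref{lem:embed} gives $\norm{\xi}_{\bPhi}^2=\xi(g)\le C\Lambda_0\norm{\xi}_{\bPhi}$. By \eqref{eq:scales} we have $\lambda L^{2j\nu}\le(4d)^{2j\nu}$, so Step 1 gives $\lambda|\xi|^2\le d^{Cj}$. Therefore $\norm{\xi}_{\bA}\le d^{C(j+1)}$. By Cauchy--Schwarz on the support $B$ of $\xi$,
\begin{equation}\label{eq:test}
|\xi(\bF)|\le\norm{\xi}_{\bA}\norm{\bF}_B\le d^{C(j+1)}\norm{\bF}_B.
\end{equation}

\emph{Step 3: a residual that passes all tests is cheap.} Suppose that $|\xi(\bF)|\le1$ for all $\xi\in\Xi_0$. Put $\bF^0=\bF$, and for $k=1,\dots,j$ define
\[
g_k=\sum_{Q\in\mathcal Q_{h_k}\text{ active}}\theta_Q\cdot P_Q\bF^{k-1},\qquad\bF^k_i=\bF^{k-1}_i-g_k(x_i).
\]
Let $\xi\in\Xi_k$. The $\theta_Q$ sum to one, so
\[
\xi(\bF^k)=\sum_{Q:\ \theta_Q\xi\ne0}\Big((\theta_Q\xi)(\bF^{k-1})-(\theta_Q\xi)(P_Q\bF^{k-1})\Big).
\]
By \eqref{eq:eta}, each term is zero or equals $\eta(\bF^{k-1})$ for some $\eta\in\Xi_{k-1}$. By \eqref{eq:overlap} and induction,
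\begin{equation}\label{eq:induct}
|\xi(\bF^k)|\le(d+1)^k\qquad(\xi\in\Xi_k,\ 0\le k\le j).
\end{equation}

Next apply \eqref{eq:eta} to the equations of the second kind. With \eqref{eq:induct}, it shows that the coefficients of $P_Q\bF^{k-1}$ satisfy $|p_\beta|\le(d+1)^{k-1}h_{k-1}^{\nu-|\beta|}$. The cube $Q$ has side $h_k\le h_{k-1}$, and each point lies in at most $d+1$ cubes. So Lemma~\ref{lem:partition}(a) gives
\[
|\Delta^lg_k|\le d^{Ck}\,h_{k-1}^\nu\,h_k^{-2l}\qquad(0\le l\le m+1).
\]
By Lemma~\ref{lem:smoothfit}, duality and $\bA\succeq c\,\bPhi$,
\[
\norm{\bF^{k-1}-\bF^k}_S\le d^{Ck}\sqrt n\,(h_{k-1}/h_k)^\nu=d^{Ck}\sqrt n\,L^\nu.
\]
Finally, \eqref{eq:induct} with $k=j$ says that $|\bF^j_i|\le(d+1)^jL^{-j\nu}$ for all $i$. Since $\bA\succeq\lambda\bI$ and $L^{(j+1)\nu}\ge\lambda^{-1/2}$,
\[
\norm{\bF^j}_S\le\sqrt{n/\lambda}\,(d+1)^jL^{-j\nu}\le(d+1)^j\sqrt n\,L^\nu.
\]
Adding these bounds and using homogeneity, we obtain for every $\bF$
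\[
\norm{\bF}_S\le d^{C(j+1)}\sqrt n\,L^\nu\max_{\xi\in\Xi_0}|\xi(\bF)|.
\]
Combine this with \eqref{eq:test} and $L^{2\nu}=(4d)^{2\nu}\lambda^{-1/(j+1)}$.
\end{proof}

The following perturbation argument is of the kind used in \cite{du,cai}.

\begin{lem}[From the Kernel to the Network]\label{lem:network}
Run \eqref{eq:ggn} in rounds of $T$ steps. Suppose that the batches of each round, if used in \eqref{eq:kernel} from the residual at the start of that round, would divide its norm $\norm{\cdot}_S$ by at least $2n$. If $M\ge Cn^4T^4/(\lambda_0^2\delta)$, then with probability at least $1-\delta$ all $\bG_{t,B_t}$ are invertible and
\[
\norm{\br_t}_S\le2n^{-\lfloor t/T\rfloor}\norm{\br_0}_S\qquad\text{for all }t.
\]
\end{lem}
\begin{proof}
Put $\bz_t=\bK^{-1/2}\br_t$, $\hat\bJ(\bW)=\bK^{-1/2}\bJ(\bW)$ and $\epsilon=1/(16nT)$. We have $\E|\br_0|^2\le Cn$ and $\E\norm{\bG_0-\bK}_F^2\le Cn^2/M$. By Markov's inequality, with probability at least $1-\delta$,
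\[
|\bz_0|\le Z:=C\sqrt{n/(\lambda_0\delta)}\qquad\text{and}\qquad\big\|\hat\bJ(\bW_0)\hat\bJ(\bW_0)^\top-\bI\big\|_2\le\epsilon/2.
\]
Since $\sigma'$ is Lipschitz, $\|\hat\bJ(\bW)-\hat\bJ(\bW_0)\|_2\le C\sqrt{n/(M\lambda_0)}\norm{\bW-\bW_0}_F$. By the choice of $M$, this is at most $\epsilon/8$ on the ball $\norm{\bW-\bW_0}_F\le12TZ$. For all $\bW,\bW'$ in the ball we therefore have
\begin{equation}\label{eq:cross}
\big\|\hat\bJ(\bW')\hat\bJ(\bW)^\top-\bI\big\|_2\le\epsilon.
\end{equation}

Suppose $\bW_t$ is in the ball, and write $B=B_t$ and $\hat\bJ_t=\hat\bJ(\bW_t)$. By \eqref{eq:cross}, $\bG_t\succ0$. The step \eqref{eq:ggn} equals $-\hat\bJ_t^\top\mathbf v$, where $\mathbf v$ lies in the range of $\bPi_B$ and solves $\bPi_B\hat\bJ_t\hat\bJ_t^\top\mathbf v=\bPi_B\bz_t$. Hence $|\mathbf v-\bPi_B\bz_t|\le\epsilon|\mathbf v|$ and $|\mathbf v|\le2|\bz_t|$, and the step has length at most $3|\bz_t|$. If $\bW_{t+1}$ is also in the ball, then integrating the Jacobian along the step and using \eqref{eq:cross} gives
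\[
|\bz_{t+1}-(\bI-\bPi_B)\bz_t|\le2\epsilon|\mathbf v|\le4\epsilon|\bz_t|.
\]

Consider a round that starts from $\bz$. While the iterates stay in the ball, their residuals satisfy $|\bz_t|\le(1+4\epsilon)^T|\bz|\le2|\bz|$. The maps $\bI-\bPi_B$ are contractions, so the round ends with norm at most $|\bz|/(2n)+8\epsilon T|\bz|=|\bz|/n$. The total length of the steps up to and including a first exit from the ball would be at most $6TZ\sum_{i\ge0}n^{-i}\le12TZ$. So no exit occurs.
\end{proof}

\paragraph{Formal proof of Theorem~\ref{thm:upper}.}
The claims about $\cB$ follow from Lemma~\ref{lem:ntk} and Proposition~\ref{prop:main} with $\bA=\bK$ and $\lambda=\lambda_0$. Let $\mathbf P$ be the product of the maps $\bI-\bPi_B$ along the recorded cycle. Since $\|\bK^{1/2}\|_S^2=n$, Lemma~\ref{lem:steps}(a) gives
\[
\norm{\mathbf P}_2^2\le\norm{\mathbf P}_F^2\le ne^{-T/\Gamma}\le1/(4n^2).
\]
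Thus the cycle divides the norm of every residual by at least $2n$, and Lemma~\ref{lem:network} applies. We have $T\le7\Gamma\log n$, so $n^{-\lfloor t/T\rfloor}\le ne^{-t/(7\Gamma)}$. Together with $\lambda_0\bI\preceq\bK\preceq Cn\bI$, this proves \eqref{eq:rate}. The bound on epochs follows because $t$ steps process at most $t(D+1)^j$ examples. \qed

\paragraph{Proof of Corollary~\ref{cor:solver}.}
We may assume $\lambda\ge\alpha$, so Proposition~\ref{prop:main} applies. Start from $\mathbf c=0$ and maintain $\br=\by-\bA\mathbf c$. At each step, choose the batch maximizing $\br_B^\top\bA_B^{-1}\br_B$ and add $\bA_B^{-1}\br_B$ to $\mathbf c_B$. This is the greedy step for $\bA$, and $\norm{\br}_S=\norm{\mathbf c-\bA^{-1}\by}_{\bA}$. By Lemma~\ref{lem:steps}(a), $d^{C(j+1)}n\lambda^{-1/(j+1)}\log(1/\varepsilon)$ steps suffice. Each costs $d^{C(j+1)}n$ operations, including the scan of all batches. Take $j=\lfloor\sqrt{\log(1/\lambda)/\log d}\rfloor$. \qed

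\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

From here on, constants may also depend on $d$, and in this appendix on $q$ and $j$. The Fourier transform of $\Phi$ is proportional to $(1+2|\omega|^2)^{-s}$ with $s=\nu+d/2$, so its RKHS is the Sobolev space $H^s(\R^d)$. With Lemma~\ref{lem:ntk} and a change of variables, this gives
\begin{equation}\label{eq:sobolev}
\norm{(g(x_i))_i}_S\le C\norm{g}_{H^s},\qquad\norm{\psi((\cdot-x)/h)}_{H^s}\le h^{-\nu}\norm{\psi}_{H^s}\quad(0<h\le1).
\end{equation}

\paragraph{The data.} For $(t,u,z)\in\R\times\R\times\R^{d-3}$ near the origin, let $\iota(t,u,z)$ be the unit vector obtained by appending a positive last coordinate. Choose mutually orthogonal subspaces $V_1,\dots,V_j\subset\R^{d-3}$ of dimension $q-1$. In $V_k$, take unit vectors $v_{k,1},\dots,v_{k,q}$ that form a regular simplex centered at $0$.

Let $\epsilon>0$ be small and put $\rho=\epsilon^{2j}$. For a word $w$ of length at most $j$ over $\{1,\dots,q\}$, let $t_w=\sum_kw_k\epsilon^{2k}$. A \emph{leaf} is a word $\ell$ of length $j$, and $\ell_{<k}$ is its prefix of length $k-1$. Put
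\[
a_\ell=\sum_{k=1}^j\epsilon^{j-k}v_{k,\ell_k}.
\]
The inputs are the $2mq^j$ points
\[
x_{\ell,i,e}=\iota(t_\ell,\ i\rho,\ e\rho\,a_\ell),\qquad0\le i\le m-1,\quad e\in\{0,1\}.
\]
For a real function $\varphi$ on the leaves, let $\br^\varphi$ take the value $\varphi(\ell)\,e\,i^{m-1}\rho^m$ at $x_{\ell,i,e}$, where $0^0=1$. We take $\br_0=\br^{\mathbf 1}$.

\paragraph{The constant assignment is expensive.} By Lemmas~\ref{lem:ntk} and~\ref{lem:embed}, $\br_0$ has an interpolant $g$ with $\norm{g}_{(1)}\le C\norm{\br_0}_S$. The vector function
\[
G(t)=\partial_u^{m-1}\nabla_z(g\circ\iota)(t,0,0)
\]
is therefore $\frac12$-H\"older near $0$, with constant $C\norm{\br_0}_S$. At a leaf $\ell$, take $m-1$ differences of the data in $i$ and one in $e$, and divide by $\rho^m$. The result is $(m-1)!$. It is also an average of $\langle a_\ell,\partial_u^{m-1}\nabla_z(g\circ\iota)\rangle$ over points within $C\rho$ of $(t_\ell,0,0)$. Hence
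\[
\big|(m-1)!-\langle a_\ell,G(t_\ell)\rangle\big|\le C\epsilon^j\norm{\br_0}_S.
\]
Since $\sum_pv_{k,p}=0$ and $|t_\ell-t_{\ell_{<k}}|\le C\epsilon^{2k}$,
\[
\Big|\sum_\ell\langle a_\ell,G(t_\ell)\rangle\Big|=\Big|\sum_{k=1}^j\epsilon^{j-k}\sum_\ell\big\langle v_{k,\ell_k},G(t_\ell)-G(t_{\ell_{<k}})\big\rangle\Big|\le C\epsilon^j\norm{\br_0}_S.
\]
Summing the previous inequality over the leaves now gives $\norm{\br_0}_S\ge c\,\epsilon^{-j}$.

\paragraph{Assignments with sum zero are cheap.} Suppose $\sum_\ell\varphi(\ell)=0$ and $|\varphi|\le q^j$. Let $\bar\varphi(w)$ be the average of $\varphi$ over the leaves with prefix $w$. If $w$ has length $k-1$, the $q$ numbers $\bar\varphi(wp)-\bar\varphi(w)$ sum to zero. So they equal $\langle b_w,v_{k,p}\rangle$ for some $b_w\in V_k$ with $|b_w|\le C$.

Let $\chi$ be a smooth function equal to $1$ on the ball of radius $\frac14$ and to $0$ outside the ball of radius $\frac12$. Regarding $u$ and $z$ as coordinates of $x\in\R^d$, define
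\[
g(x)=\sum_{k=1}^j\ \sum_{|w|=k-1}\epsilon^{k-j}\,u^{m-1}\langle b_w,z\rangle\;\chi\Big(\frac{x-\iota(t_w,0,0)}{\epsilon^{2(k-1)}}\Big).
\]
For small $\epsilon$, the cutoff at $x_{\ell,i,e}$ equals $1$ if $w=\ell_{<k}$ and $0$ otherwise. Moreover,
\[
\sum_k\epsilon^{k-j}\langle b_{\ell_{<k}},a_\ell\rangle=\sum_k\langle b_{\ell_{<k}},v_{k,\ell_k}\rangle=\varphi(\ell).
\]
So $g$ interpolates $\br^\varphi$. Each summand of $g$ has the form $\epsilon^{k-j}h^m\psi((x-x')/h)$ with $h=\epsilon^{2(k-1)}$ and $\norm{\psi}_{H^s}\le C$. By \eqref{eq:sobolev}, its $H^s$ norm is at most $C\epsilon^{k-j}h^{-1/2}=C\epsilon^{1-j}$. Hence $\norm{\br^\varphi}_S\le C\epsilon^{1-j}$.

\paragraph{Conclusion.} A batch $B$ with $|B|<q^j$ contains no point of some leaf $\ell'$. Let $\varphi=1$ at the other leaves and $\varphi(\ell')=1-q^j$. Then $\norm{\br_0}_B=\norm{\br^\varphi}_B\le\norm{\br^\varphi}_S\le C\epsilon^{1-j}$. Thus $\norm{\br_0}_S^2\ge c\,\epsilon^{-2}\norm{\br_0}_B^2$.

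The inputs are at least $\rho$ apart. Interpolating each coordinate vector by one bump and using \eqref{eq:sobolev} gives $\tr\bK^{-1}\le C\rho^{-2\nu}$. So $1/\lambda_0\le C\epsilon^{-2(2m+1)j}$, that is, $\epsilon^{-2}\ge c\,\lambda_0^{-1/((2m+1)j)}$. Finally, $\lambda_0\to0$ as $\epsilon\to0$, because the inputs merge. The bound on the number of steps is Lemma~\ref{lem:steps}(b). \qed

\section{Proof of Theorem~\ref{thm:critical}}

We need a version of Lemma~\ref{lem:smoothfit} for functions that are only $C^\nu$. It must not lose a factor for the number of scales in the data.

\begin{lem}[H\"older Functions Are Cheap on $n$ Points]\label{lem:holderfit}
For every $g:\R^d\to\R^N$, we have $\norm{(g(x_i))_i}_S^2\le Cn\norm{g}_{(1)}^2$, where $C=C(\sigma,d)$.
\end{lem}
\begin{proof}
Let $\norm{g}_{(1)}=1$. Order the inputs so that each is as far as possible from its predecessors. Let $\rho_i$ be this distance, with $\rho_1=\infty$. For $k\ge0$, the set $X_k=\{x_i:\rho_i>2^{-k}\}$ is $2^{-k}$-separated, and every input lies within $2^{-k}$ of it. So there are smooth functions $\theta_{k,x}$, $x\in X_k$, that sum to $1$ at every input, are supported within $2^{1-k}$ of $x$, and satisfy $|\nabla^l\theta_{k,x}|\le C_l2^{kl}$.

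Put $g_k=\sum_{x\in X_k}\theta_{k,x}\cT_xg$. For large $k$, $g_k=g$ at the inputs. Let $u_0=g_0$, and for $k\ge1$ let
\[
u_k=\sum_{x\in X_{k-1}}\sum_{x'\in X_k}\theta_{k-1,x}\,\theta_{k,x'}\,(\cT_{x'}g-\cT_xg).
\]
At the inputs $u_k=g_k-g_{k-1}$, so $\sum_ku_k$ interpolates $g$.

Let $n_k$ be the number of nonzero terms of $u_k$. For $k\ge1$, such a term has $x\ne x'$ and $|x-x'|\le6\cdot2^{-k}$. The later of these two points therefore has $2^{-k}<\rho_i\le6\cdot2^{-k}$. Each input plays this role for at most three values of $k$, with at most $C$ partners each time. Hence $\sum_kn_k\le Cn$.

By Taylor's theorem, the $l$-th derivatives of each term of $u_k$ are at most $C_l2^{k(l-\nu)}$. The supports have volume at most $C2^{-kd}$ and bounded overlap. Fix an integer $l>s$ and put $W_k(\omega)=4^{ks}(1+4^{-k}|\omega|^2)^l$. Plancherel's theorem gives $\int W_k|\hat u_k|^2\le Cn_k$. Also $\sum_{k\ge0}1/W_k(\omega)\le C(1+|\omega|^2)^{-s}$. By Cauchy--Schwarz,
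\[
\Big\|\sum_ku_k\Big\|_{H^s}^2\le C\sum_k\int W_k|\hat u_k|^2\le Cn.
\]
Now apply \eqref{eq:sobolev} to each coordinate.
\end{proof}

\paragraph{Formal proof of Theorem~\ref{thm:critical}.}
The interiors of the $2d$ caps $\{x:\pm x^{(a)}\ge1/(2\sqrt d)\}$ cover the sphere. Dropping coordinate $a$ maps a cap diffeomorphically onto a ball of $\R^{d-1}$. This changes the norms $\norm{\cdot}_{C^\nu(E)}$ by at most a constant factor.

1) Apply (W1) and (W2) with $p=d-1$ to the inputs in each cap, and glue the extensions by a fixed smooth partition of unity. We obtain a linear map $\mathcal E$ from $\R^n$ to interpolants on $\R^d$ such that
\[
\norm{\mathcal E\br}_{(1)}\le C\max_{|B|\le b^*}\norm{\br}_{C^\nu(B)}\le C\max_{|B|\le b^*}\norm{\br}_B.
\]
The second inequality uses Lemmas~\ref{lem:ntk} and~\ref{lem:embed}. Apply $\mathcal E$ to each column of $\bF$. For a unit vector $v\in\R^N$, linearity gives $\langle\mathcal E\bF,v\rangle=\mathcal E(\bF v)$, and $\norm{\bF v}_B\le\norm{\bF}_B$. Taking the supremum over $v$ gives $\norm{\mathcal E\bF}_{(1)}\le C\max_{|B|\le b^*}\norm{\bF}_B$. Lemma~\ref{lem:holderfit} now yields \eqref{eq:complete} with $\Gamma=Cn$. The proof of \eqref{eq:rate} used only completeness of the family, so it applies unchanged.

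2) By the minimality of $b^*$, there are finite sets $E\subset\R^{d-1}$ and functions $g$ on them for which
\[
\norm{g}_{C^\nu(E)}\Big/\max_{B\subset E,\,|B|<b^*}\norm{g}_{C^\nu(B)}
\]
is arbitrarily large. By (W1), we may pass to a subset with at most $b^*$ points and lose only a constant factor. By a partition of unity, we may similarly pass to the part of $E$ in some ball of radius $\frac12$. Translate this ball to the origin, lift it to the sphere, and let $\br_0$ be the vector of values of $g$. Lemmas~\ref{lem:ntk} and~\ref{lem:embed} give $\norm{\br_0}_S\ge c\norm{g}_{C^\nu(E)}$. Lemma~\ref{lem:holderfit}, applied to $B$, gives $\norm{\br_0}_B\le C\norm{g}_{C^\nu(B)}$. So Lemma~\ref{lem:steps}(b) applies with arbitrarily large $\Gamma$. The value of $b^*$ for $m=1$ is (W3). \qed

\section{Proof of Theorem~\ref{thm:smooth}}

The function $\sigma'$ is bounded and not constant, so it has infinitely many nonzero Hermite coefficients. By \eqref{eq:coef}, all Taylor coefficients of the NTK are positive. Hence its RKHS contains all polynomials, and $\bK\succ0$. The singletons are $Cn/\lambda_0$-complete, because $\norm{\bF}_S^2\le\norm{\bF}_F^2/\lambda_0$. So $\gamma(b)\le1$.

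Fix $n>b$, and allow constants to depend on $n$ and $b$. Place $n$ inputs on a great circle at consecutive angles $\rho$ apart, and let $\rho\to0$. The feature map $x\mapsto\sigma'(w^\top\tilde x)\tilde x$ is $C^\infty$ with values in $L^2(w)$. Its difference of order $n-1$ along the circle therefore has norm $O(\rho^{n-1})$. This gives $\lambda_0\le C\rho^{2(n-1)}$.

Let $\br_0$ be a unit eigenvector of $\bK$ for $\lambda_0$, so that $\norm{\br_0}_S^2=1/\lambda_0$. On a batch with $|B|\le b$, it is interpolated by the polynomial
\[
\sum_{i\in B}(\br_0)_i\prod_{i'\in B\setminus\{i\}}\frac{1-x^\top x_{i'}}{1-x_i^\top x_{i'}}.
\]
This polynomial has degree less than $b$ and coefficients $O(\rho^{-2b})$, so $\norm{\br_0}_B^2\le C\rho^{-4b}$. Every $\Gamma$-complete family of such batches therefore has
\[
\Gamma\ge c\,\rho^{4b}/\lambda_0\ge c\,\lambda_0^{-1+2b/(n-1)}.
\]
Thus $\gamma(b)\ge1-2b/(n-1)$ for every $n>b$, which proves $\gamma(b)=1$. \qed

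\end{document}
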